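\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\bU}{\bm{U}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bC}{\bm{C}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Convergence of Decentralized Multi-Task Extreme Learning Machines: A Correction with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The DMTL-ELM algorithm of Ye, Xiao and Skoglund trains extreme learning machines (ELMs) for related tasks over a network. Its main convergence theorem asserts that the iterates converge to a stationary point of the augmented Lagrangian. We show that this assertion is false, so it cannot be proved at its stated strength. On an instance with two agents, no permitted choice of parameters and dual step sizes leads to consensus. On an instance with three agents, a permitted choice makes the iterates diverge. We give a short proof of a corrected theorem, with the original algorithm and parameter conditions. Every limit point is stationary in the primal variables. If the dual step sizes stay between two positive constants, the sequence either tends to infinity or converges to a stationary point. Finally, with the ordinary dual ascent step and suitable penalty and proximal parameters, we obtain the full original conclusion without any assumption on the iterates.
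\end{abstract}

\section{Introduction}

In decentralized multi-task learning, agents with private data try to agree on a common representation while fitting their own predictors. Ye, Xiao and Skoglund \cite{Ye} studied this problem for ELMs \cite{Huang}, where it becomes a bi-convex problem with a consensus constraint. Their algorithm, DMTL-ELM, combines the Jacobi proximal alternating direction method of multipliers (ADMM) \cite{Deng} with an adaptive dual step size on each edge. Theorem~1 of \cite{Ye} asserts convergence to a stationary point. The argument rests on four lemmas, concerning descent, boundedness and gradient estimates, and on a proposition from \cite{Wang}.

The tools for such problems are well established. The augmented Lagrangian is used as a merit function for nonconvex ADMM in \cite{HLR,Wang}. Convergence of a whole sequence is derived from the \L ojasiewicz inequality \cite{Loj} in \cite{AMA,ABS}, and this technique is applied to proximal ADMM in \cite{Bot,Yashtini}. For consensus constraints, Hong \cite{Hong} constructed a potential function for a proximal primal-dual method with a constant dual step. He also treated distributed matrix factorization, using an additional proximal term that changes with the iteration. The multiplier update printed in \cite{Ye} is a descent step rather than an ascent step. Updates with this sign are studied by Sun and Sun \cite{Sun}, who identify boundedness of the multipliers as the main difficulty.

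Our aim is a simple proof of the theorem in \cite{Ye}. At full strength this is impossible, because the theorem is false. The step size rule forces the augmented Lagrangian to decrease, and once it has fallen below the optimal value of the constrained problem, the iterates cannot approach any feasible point. We are not aware of an earlier correction. Our contributions are as follows.
\begin{itemize}
\item We prove a corrected theorem for the unchanged algorithm (Theorem~\ref{th:main}). Its statements about limit points need only the optimality conditions and one descent inequality. They use no boundedness lemma, gradient estimate or external convergence result.
\item We recover the full conclusion for a constant dual ascent step and a large penalty (Theorem~\ref{th:const}). The potential function is adapted from \cite{Hong}. What we add is a boundedness argument for the ELM objective, whose gradient is not globally Lipschitz.
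\item We refute the original statement (Theorems~\ref{th:cons} and~\ref{th:div}). The failure of consensus persists if the sign of the dual update is reversed.
\end{itemize}
The only external result that we use is the classical \L ojasiewicz inequality, and only to pass from a limit point to the whole sequence. The proof in \cite{Ye} assumes this step.

Section~II recalls the algorithm and the claim. Section~III gives the convergence results, Section~IV the counterexamples, and Section~V the conclusions. The lemmas are proved in the appendices.

\section{Decentralized multi-task learning with ELM}

\subsection{Problem Formulation}

There are $m\ge2$ agents on a connected graph, and agent $t$ has degree $d_t$. It holds a hidden layer matrix $H_t\in\mathbb{R}^{N_t\times L}$, labels $T_t\in\mathbb{R}^{N_t\times d}$, and variables $U_t\in\mathbb{R}^{L\times r}$ and $A_t\in\mathbb{R}^{r\times d}$. The stacked variables are $\bU$ and $\bA$. We use the Frobenius norm and inner product. Given $\mu_1,\mu_2>0$, put $\mu=\mu_1/m$ and
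\[
F(\bU,\bA)=\sum\nolimits_t F_t(U_t,A_t),\qquad
F_t=\frac12\|H_tU_tA_t-T_t\|^2+\frac{\mu}{2}\|U_t\|^2+\frac{\mu_2}{2}\|A_t\|^2 .
\]
For an edge $i=(t,j)$ let $\hat C_i\bU=U_t-U_j$, and let $\bC$ stack the matrices $\hat C_i$. The diagonal blocks of $\bC^T\bC$ are $d_tI$. Summing $\|U_t-U_j\|^2\le2\|U_t\|^2+2\|U_j\|^2$ over the edges gives
\begin{equation}\label{eq:deg}
\|\bC\bU\|^2\le 2\sum\nolimits_t d_t\|U_t\|^2 .
\end{equation}
The problem is to minimize $F$ subject to the consensus constraint $\bC\bU=0$. For $z=(\bU,\bA,\lambda)$ and $\rho>0$, its augmented Lagrangian is
\[
\cL(z)=F(\bU,\bA)+\langle\lambda,\bC\bU\rangle+\frac{\rho}{2}\|\bC\bU\|^2 .
\]
As in \cite{Ye}, a point is \emph{stationary} if $\nabla\cL(z)=0$. Since $\nabla_\lambda\cL=\bC\bU$, this includes consensus.

\subsection{The algorithm and the claim}

For any sequence we write $\Delta X^k=X^k-X^{k-1}$. DMTL-ELM starts from the all-ones matrices $U_t^0=\bm1$, $A_t^0=\bm1$ and from $\lambda^0=0$. With the proximal terms used in the analysis of \cite{Ye}, iteration $k\ge1$ is
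\begin{align}
U_t^{k}&=\arg\min_{U_t}\ \cL\big(U_t,\bU_{-t}^{k-1},\bA^{k-1},\lambda^{k-1}\big)+\frac{\tau_t-\rho d_t}{2}\|U_t-U_t^{k-1}\|^2,\label{eq:U}\\
A_t^{k}&=\arg\min_{A_t}\ F_t\big(U_t^k,A_t\big)+\frac{\zeta_t}{2}\|A_t-A_t^{k-1}\|^2,\label{eq:A}\\
\lambda_i^{k}&=\lambda_i^{k-1}+\varepsilon\rho\gamma_i^k\,\hat C_i\bU^k,\label{eq:lam}
\end{align}
where $\bU_{-t}$ collects the variables of the other agents. The sign in \cite{Ye} is $\varepsilon=-1$. For a fixed $\delta>0$, the dual step sizes may be any numbers with
\begin{equation}\label{eq:rule}
\gamma_i^k>0,\qquad \gamma_i^k\|\hat C_i\bU^k\|^2\le\delta\|\hat C_i\Delta\bU^k\|^2 .
\end{equation}
The parameters are required to satisfy
\begin{equation}\label{eq:par}
\tau_t\ge\rho m\big(\delta+\tfrac12\big)d_t-\frac{\sigma}{2},\qquad \zeta_t\ge0 ,
\end{equation}
where $\sigma$ is a common strong convexity modulus of the two regularizers, so that $0<\sigma\le\min\{\mu,\mu_2\}$.

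Theorem~1 of \cite{Ye} claims that under \eqref{eq:rule} and \eqref{eq:par} the sequence $z^k$ converges to a stationary point of $\cL$. To rule out a misprinted sign as the cause of its failure, we also allow $\varepsilon=+1$. In the single case $\varepsilon=+1$, $m=2$, we take the first inequality in \eqref{eq:par} to be strict.

\section{Convergence Analysis}

\subsection{DMTL-ELM with adaptive dual steps}

Let $M=\operatorname{blkdiag}(\tau_1I,\dots,\tau_mI)-\rho\bC^T\bC$. The analysis starts from the fact that each partial gradient of $\cL$ is a linear function of the corresponding increment.

\begin{proposition}[Optimality conditions]\label{pr:opt}
If $\tau_t+\mu>0$, $\zeta_t\ge0$ and $\gamma_i^k>0$, then
\begin{align}
\nabla_{\bU}\cL\big(\bU^k,\bA^{k-1},\lambda^{k-1}\big)&=-M\Delta\bU^k,\label{eq:gU}\\
\nabla_{A_t}\cL(z^k)&=-\zeta_t\Delta A_t^k,\label{eq:gA}\\
\nabla_{\lambda_i}\cL(z^k)&=\varepsilon\Delta\lambda_i^k/(\rho\gamma_i^k).\label{eq:gl}
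\end{align}
\end{proposition}
\begin{proof}
The subproblems are strongly convex. The first-order conditions of \eqref{eq:U}, stacked over $t$, are
\[
\nabla_{\bU}F(\bU^k,\bA^{k-1})+\bC^T\big(\lambda^{k-1}+\rho\bC\bU^{k-1}\big)+\big(\tau_t\Delta U_t^k\big)_t=0,
\]
which is \eqref{eq:gU}. Equation \eqref{eq:gA} is the first-order condition of \eqref{eq:A}, and \eqref{eq:gl} restates \eqref{eq:lam}.
\end{proof}

\begin{lemma}[Sufficient descent]\label{le:desc}
In the setting of Proposition~\ref{pr:opt},
\begin{equation}\label{eq:desc0}
\cL(z^{k-1})-\cL(z^k)\ge\sum\nolimits_t\Big(\tau_t+\frac{\mu}{2}-\rho d_t\Big)\|\Delta U_t^k\|^2+\frac{\mu_2}{2}\|\Delta\bA^k\|^2-\varepsilon\rho\sum\nolimits_i\gamma_i^k\|\hat C_i\bU^k\|^2 .
\end{equation}
If \eqref{eq:rule} and \eqref{eq:par} hold, there is a constant $c>0$ such that, for all $k\ge1$,
\begin{equation}\label{eq:desc}
\cL(z^{k-1})-\cL(z^k)\ge c\big(\|\Delta\bU^k\|^2+\|\Delta\bA^k\|^2\big).
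\end{equation}
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

The next lemma is a form of the standard argument of \cite{AMA,ABS}. It is needed only for convergence of the whole sequence.

\begin{lemma}[From a limit point to the limit]\label{le:loj}
In the setting of Proposition~\ref{pr:opt}, let $\inf_{i,k}\gamma_i^k>0$ and let $z^*$ be a limit point of $z^k$. Suppose that there are numbers $\Phi_k$ and constants $a,b>0$ such that, for $k\ge2$,
\begin{equation}\label{eq:Phi}
\Phi_{k-1}-\Phi_k\ge a\|\Delta z^k\|^2,\qquad 0\le\Phi_k-\cL(z^k)\le b\|\Delta z^k\|^2 .
\end{equation}
Then $z^k\to z^*$, and $z^*$ is stationary.
\end{lemma}
\begin{proof}
See Appendix~B.
\end{proof}

We can now prove the corrected theorem.

\begin{theorem}\label{th:main}
Let $z^k$ be generated by \eqref{eq:U}--\eqref{eq:lam} under \eqref{eq:rule} and \eqref{eq:par}, with either sign $\varepsilon$.
\begin{itemize}
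\item[(a)] Every limit point $z^*$ satisfies $\nabla_{\bU}\cL(z^*)=0$ and $\nabla_{\bA}\cL(z^*)=0$.
\item[(b)] If $\inf_{i,k}\gamma_i^k>0$, every limit point is stationary.
\item[(c)] If in addition $\bar\gamma=\sup_{i,k}\gamma_i^k<\infty$, then either $\|z^k\|\to\infty$ or $z^k$ converges to a stationary point.
\end{itemize}
\end{theorem}
\begin{proof}
If there is no limit point, then $\|z^k\|\to\infty$ and there is nothing to prove. So let $z^{k_j}\to z^*$. By \eqref{eq:desc}, $\cL(z^k)$ decreases to $\cL(z^*)$, and hence $\Delta\bU^k\to0$ and $\Delta\bA^k\to0$.

For (a), let $j\to\infty$ in \eqref{eq:gU} with $k=k_j+1$, and in \eqref{eq:gA} with $k=k_j$. For (b), rule \eqref{eq:rule} gives $\bC\bU^k\to0$. For (c), the same rule gives $\|\Delta\lambda^k\|^2\le\rho^2\bar\gamma\delta\|\bC\Delta\bU^k\|^2$. By \eqref{eq:desc}, Lemma~\ref{le:loj} therefore applies with $\Phi_k=\cL(z^k)$.
\end{proof}

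The upper bound in (c) can always be enforced, and the experiments of \cite{Ye} cap the step sizes at $1$. The lower bound is different: it is a property of the run, and \eqref{eq:rule} may make it unattainable. Section~IV shows that neither this lower bound nor the alternative $\|z^k\|\to\infty$ can be deleted.

\subsection{DMTL-ELM with a constant dual step}

For a guarantee that depends only on the parameters, we keep \eqref{eq:U} and \eqref{eq:A}, discard \eqref{eq:rule}, and use the ordinary ascent step. For a fixed $\kappa\ge2\max_td_t$, we require
\begin{equation}\label{eq:new}
\lambda^k=\lambda^{k-1}+\rho\bC\bU^k,\qquad 2\rho d_t\le\tau_t\le\kappa\rho,\qquad\zeta_t\ge0 .
\end{equation}
The agents exchange the same messages as before. If $\delta\ge\frac12$, the choice $\tau_t=\rho m(\delta+\frac12)d_t$ suggested by \eqref{eq:par} is allowed, with $\kappa=m(\delta+\frac12)\max_td_t$.

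\begin{lemma}[Boundedness and descent]\label{le:bd}
There is $\rho_0$, depending only on $\kappa$, the graph and $F$, such that for $\rho\ge\rho_0$ the sequence generated by \eqref{eq:U}, \eqref{eq:A} and \eqref{eq:new} is bounded and admits numbers $\Phi_k$ satisfying \eqref{eq:Phi}.
\end{lemma}
\begin{proof}
See Appendix~C.
\end{proof}

\begin{theorem}\label{th:const}
For $\rho\ge\rho_0$, the sequence generated by \eqref{eq:U}, \eqref{eq:A} and \eqref{eq:new} converges to a stationary point of $\cL$.
\end{theorem}
\begin{proof}
By Lemma~\ref{le:bd} it has a limit point, and Lemma~\ref{le:loj} applies with $\varepsilon=+1$ and $\gamma_i^k=1$.
\end{proof}

\section{Counterexamples}

Both examples use the initialization of \cite{Ye}, and all entries of $H_t$ lie in $(0,1)$, the range of the sigmoid. In both, $\hat C_i\bU^k\ne0$ for $k\ge1$, so it does not matter that \cite{Ye} writes \eqref{eq:rule} as a quotient.

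\subsection{Failure of consensus}

We choose data for which the initial point already solves the constrained problem. Take two agents joined by an edge, with $L=2$, $r=d=N_t=1$ and
\begin{equation}\label{eq:ex}
H_1=\big(\tfrac34,\tfrac14\big),\qquad H_2=\big(\tfrac14,\tfrac34\big),\qquad T_1=T_2=2,\qquad\mu_1=\mu_2=1 .
\end{equation}
These are the outputs of two sigmoid nodes with weights $\pm\ln3$ and zero biases, on the inputs $\pm1$.

\begin{theorem}\label{th:cons}
For the data \eqref{eq:ex}, take either sign $\varepsilon$, any $\rho,\delta>0$ and any parameters satisfying \eqref{eq:par}. Infinite runs obeying \eqref{eq:rule} exist, and none of them has a limit point with $\bC\bU=0$. In particular, none converges to a stationary point.
\end{theorem}
\begin{proof}
Consider any $z$ with $U_1=U_2=u$, and put $y_t=H_tuA_t$. By convexity of the square, $(H_1u)^2+(H_2u)^2\le\|u\|^2$. Also $\frac12(H_tu)^2+\frac12A_t^2\ge y_t$. Hence
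\begin{equation}\label{eq:three}
\cL(z)\ge\sum\nolimits_t\Big(\frac12(y_t-2)^2+y_t\Big)=\sum\nolimits_t\Big(\frac12(y_t-1)^2+\frac32\Big)\ge3 .
\end{equation}
At the initial point, $\cL(z^0)=3$ and $\nabla_{U_1}\cL(z^0)=(-\frac14,\frac14)^T\ne0$. Thus $\Delta\bU^1\neq0$ by \eqref{eq:gU}, and \eqref{eq:desc} gives
\[
\cL(z^k)\le\cL(z^1)<3\qquad(k\ge1).
\]
By \eqref{eq:three} and continuity, neither these iterates nor their limit points satisfy $\bC\bU=0$.

It remains to see that a positive step size can be chosen at every iteration, that is, that we can keep $\bC\Delta\bU^k\ne0$. This holds for $k=1$, since $\bC\bU^0=0$. If it holds for $k$, then $\gamma^k$ ranges over a nondegenerate interval. The vector $\bC\bU^{k+1}$ is affine in $\gamma^k$, with slope $-\varepsilon\rho\,\bC S^{-1}\bC^T\bC\bU^k$, where $S\succ0$ is the block diagonal Hessian of the next subproblems \eqref{eq:U}. This slope is nonzero, because $\bC=[I,-I]$ has full row rank and $\bC\bU^k\ne0$. So at most one value of $\gamma^k$ gives $\bC\Delta\bU^{k+1}=0$.
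\end{proof}

\subsection{Failure of boundedness}

One might weaken the claim to convergence to a point that is stationary only in $\bU$ and $\bA$. For the algorithm of \cite{Ye} this is false too, as is the boundedness assertion in Lemma~4 of that paper.

\begin{theorem}\label{th:div}
For $\varepsilon=-1$ there is a run obeying \eqref{eq:rule} and \eqref{eq:par} in which the $\gamma_i^k$ take finitely many values and $\|\bC\bU^k\|\to\infty$.
\end{theorem}
\begin{proof}
Take the path with edges $(1,2)$ and $(2,3)$, with $L=r=d=N_t=1$ and
\[
T_t=0,\quad\mu=21,\quad\mu_2=1,\quad\rho=1,\quad\delta=\tfrac12,\quad\tau_t=6,\quad\zeta_t=0 .
\]
Then \eqref{eq:par} holds, $U_t^1=6/(27+H_t^2)$, and $\bA^k=0$ for $k\ge1$. Put $x^k=\bC\bU^k\in\mathbb{R}^2$. By choosing $H_t\in(0,1)$, we can make $x^1$ any sufficiently small vector. For $k\ge1$, multiplying \eqref{eq:gU} at index $k+1$ by $\bC$ gives $27x^{k+1}=6x^k-\bC\bC^T(\lambda^k+x^k)$. Equivalently,
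\begin{equation}\label{eq:rec}
-\lambda^k=x^k+B\big(9x^{k+1}-2x^k\big),\qquad B=3(\bC\bC^T)^{-1}=\begin{bmatrix}2&1\\1&2\end{bmatrix}.
\end{equation}
Let $J$ swap the two coordinates. For small $\alpha,\eta>0$, prescribe $x^0=\lambda^0=0$ and
\[
x^1=\alpha(140,-32),\qquad x^2=\alpha(20,\eta),\qquad x^{k+1}=\tfrac94Jx^k\quad(k\ge2),
\]
and define $\lambda^k$ for $k\ge1$ by \eqref{eq:rec}. By induction, these sequences are produced by a run obeying \eqref{eq:rule}, with $\gamma_i^k=-\Delta\lambda_i^k/x_i^k$, provided that
\begin{equation}\label{eq:chk}
0<-x_i^k\Delta\lambda_i^k\le\tfrac12(\Delta x_i^k)^2\qquad(i=1,2,\ k\ge1).
\end{equation}
This condition does not depend on $\alpha$. At $\alpha=1$ and $\eta=0$ the exact values are
\[
\begin{array}{c|c|c|c|c}
k&x^k&-\Delta\lambda^k&\big(-x_i^k\Delta\lambda_i^k\big)_i&\big(\tfrac12(\Delta x_i^k)^2\big)_i\\\hline
1&(140,\,-32)&(4,\,-4)&(560,\ 128)&(9800,\ 512)\\
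2&(20,\ 0)&(341,\ 774)&(6820,\ 0)&(7200,\ 512)\\
3&(0,\ 45)&(1387.5,\ 6.25)&(0,\ 281.25)&(200,\ 1012.5)
\end{array}
\]
For $\eta>0$, the two zero entries of $x^k$ become $\eta$ and $9\eta/4$. By continuity, \eqref{eq:chk} therefore holds for $k\le3$ when $\eta$ is small. Since $J$ commutes with $B$, passing from $k$ to $k+1$ for $k\ge3$ multiplies each of $x^k$, $\Delta x^k$ and $\Delta\lambda^k$ by $\frac94J$. Hence \eqref{eq:chk} holds for all $k$, the step sizes take at most six values, and $\|x^k\|\to\infty$.
\end{proof}

\section{Conclusions}

The adaptive dual step of DMTL-ELM makes the augmented Lagrangian decrease, but it ensures neither consensus nor boundedness, and Theorem~1 of \cite{Ye} does not hold as stated. One descent inequality shows that limit points are stationary in the primal variables, and fully stationary when the dual step sizes are bounded away from zero. With a constant ascent step, proximal weights as in \eqref{eq:new} and a large penalty, the whole sequence converges to a stationary point for every data set and every connected graph. We have not optimized the threshold $\rho_0$, and we have not treated the first-order variant FO-DMTL-ELM of \cite{Ye}.

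\appendices

\section{Proof of Lemma~\ref{le:desc}}

The function $\cL$ is quadratic in $\bU$, with Hessian at least $\mu I+\rho\bC^T\bC$. Expanding it at $\bU^k$ and using \eqref{eq:gU}, we see that the $\bU$ update lowers $\cL$ by at least
\[
\langle M\Delta\bU^k,\Delta\bU^k\rangle+\frac{\mu}{2}\|\Delta\bU^k\|^2+\frac{\rho}{2}\|\bC\Delta\bU^k\|^2
=\sum\nolimits_t\Big(\tau_t+\frac{\mu}{2}\Big)\|\Delta U_t^k\|^2-\frac{\rho}{2}\|\bC\Delta\bU^k\|^2 .
\]
In the same way, by \eqref{eq:gA}, the $\bA$ update lowers $\cL$ by at least $\frac{\mu_2}{2}\|\Delta\bA^k\|^2$. The $\lambda$ update adds $\varepsilon\rho\sum_i\gamma_i^k\|\hat C_i\bU^k\|^2$. Together with \eqref{eq:deg}, this proves \eqref{eq:desc0}.

Since $m\ge2$ and $\sigma\le\mu$, condition \eqref{eq:par} gives $\tau_t+\frac{\mu}{2}-\rho d_t\ge2\rho\delta d_t>0$, and the first inequality is strict if $\varepsilon=+1$. For $\varepsilon=-1$, the last term of \eqref{eq:desc0} is nonnegative. For $\varepsilon=+1$, it is at least $-2\rho\delta\sum_td_t\|\Delta U_t^k\|^2$, by \eqref{eq:rule} and \eqref{eq:deg}. In both cases \eqref{eq:desc} follows. \hfill$\square$

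\section{Proof of Lemma~\ref{le:loj}}

We use the \L ojasiewicz inequality \cite{Loj,AMA}: if $f$ is real analytic near $z^*$, there are $\omega,K_0>0$ and $\theta\in[\frac12,1)$ such that
\[
|f(z)-f(z^*)|^\theta\le K_0\|\nabla f(z)\|\qquad\text{whenever }\|z-z^*\|<\omega .
\]
We apply it to the polynomial $f=\cL$.

Put $s_k=\|\Delta z^k\|$ and $\phi_k=\Phi_k-\cL(z^*)$. By \eqref{eq:Phi}, $\Phi_k$ is nonincreasing and is bounded below along a subsequence. Hence $s_k\to0$ and $\phi_k\downarrow0$. The point in \eqref{eq:gU} is within $s_k$ of $z^k$, and $\nabla\cL$ is Lipschitz on bounded sets. So \eqref{eq:gU}--\eqref{eq:gl} give a constant $K_1$ with $\|\nabla\cL(z^k)\|\le K_1s_k$ whenever $\|z^k-z^*\|<\omega$. In particular, $\nabla\cL(z^*)=0$.

If some $\phi_k$ vanishes, the sequence is eventually constant and we are done. Otherwise, whenever $k\ge2$ and $\|z^k-z^*\|<\omega$,
\[
0<\phi_k^\theta\le|\cL(z^k)-\cL(z^*)|^\theta+(bs_k^2)^\theta\le K_2s_k
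\]
for a constant $K_2$, because $2\theta\ge1$ and $s_k$ is bounded. With $K_3=K_2/(a(1-\theta))$, concavity of $x^{1-\theta}$ gives, for these $k$,
\[
K_3\big(\phi_k^{1-\theta}-\phi_{k+1}^{1-\theta}\big)\ge K_3(1-\theta)\frac{\phi_k-\phi_{k+1}}{\phi_k^\theta}\ge\frac{s_{k+1}^2}{s_k}\ge2s_{k+1}-s_k .
\]
Set $V_k=\|z^k-z^*\|+s_k+K_3\phi_k^{1-\theta}$. The last display and the triangle inequality show that $V_k<\omega$ implies $V_{k+1}\le V_k$. Since $\liminf V_k=0$, we conclude that $V_k\to0$. \hfill$\square$

\section{Proof of Lemma~\ref{le:bd}}

By \eqref{eq:deg} and \eqref{eq:new}, $0\preceq M\preceq\kappa\rho I$. Write $\|X\|_M^2=\langle MX,X\rangle$, so that $\|MX\|^2\le\kappa\rho\|X\|_M^2$. Let $\nu$ be the least positive eigenvalue of $\bC^T\bC$. Then $\|\bC^Ty\|^2\ge\nu\|y\|^2$ for $y$ in the range of $\bC$, which contains every $\lambda^k$. With $G^k=\nabla_{\bU}F(\bU^k,\bA^{k-1})$, equation \eqref{eq:gU} becomes
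\begin{equation}\label{eq:G}
G^k+\bC^T\lambda^k+M\Delta\bU^k=0 .
\end{equation}
We set $G^0$, $\Delta\bU^0$ and $\Delta\bA^0$ to zero, so that \eqref{eq:G} also holds for $k=0$.

\emph{Step 1: the predictors are bounded.}
Put $Y=H_tU_t^kA_t^k$. The inner product of \eqref{eq:gA} with $A_t^k$ gives
\[
\mu_2\|A_t^k\|^2+\zeta_t\langle\Delta A_t^k,A_t^k\rangle=\langle T_t-Y,Y\rangle\le\tfrac14\|T_t\|^2 .
\]
If $\|A_t^k\|>\|A_t^{k-1}\|$, the second term on the left is nonnegative. By induction, $\|A_t^k\|^2\le\max\{\|A_t^0\|^2,\|T_t\|^2/(4\mu_2)\}$. Since $\nabla_{U_t}F=H_t^T(H_tU_tA_t-T_t)A_t^T+\mu U_t$, there is a constant $\ell$, depending only on $F$, such that
\begin{align}
\|G^k\|^2&\le\ell\big(1+\|\bU^k\|^2\big)&&(k\ge1),\label{eq:l1}\\
\|\Delta G^k\|^2&\le\ell\|\Delta\bU^k\|^2+\ell\big(1+\|\bU^{k-1}\|^2\big)\|\Delta\bA^{k-1}\|^2&&(k\ge2).\label{eq:l2}
\end{align}
To obtain \eqref{eq:l2}, add and subtract $\nabla_{\bU}F(\bU^{k-1},\bA^{k-1})$.

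\emph{Step 2: the potential.}
This step follows Lemmas 3.1--3.4 of \cite{Hong}. Put $W^k=\Delta\bU^k-\Delta\bU^{k-1}$ and $E_k=\rho\|\bC\bU^k\|^2+\|\Delta\bU^k\|_M^2$. Subtracting consecutive instances of \eqref{eq:G} gives
\[
\Delta G^k+\rho\bC^T\bC\bU^k+MW^k=0\qquad(k\ge1).
\]
Take the inner product with $2\Delta\bU^k$, and use $2\langle p,p-q\rangle=\|p\|^2-\|q\|^2+\|p-q\|^2$ for the last two terms. This gives the first inequality below. Taking norms in the same equation gives the second:
\begin{align*}
E_k-E_{k-1}+\|W^k\|_M^2&\le2\|\Delta G^k\|\,\|\Delta\bU^k\|,\\
\nu\rho^2\|\bC\bU^k\|^2&\le2\|\Delta G^k\|^2+2\kappa\rho\|W^k\|_M^2 .
\end{align*}
Let $\beta=4\kappa/\nu$ and $K=4/\nu+2\beta^2$. Adding the two inequalities with weights $\beta$ and $2/(\nu\rho)$ cancels $W^k$, and Young's inequality yields
\[
\beta(E_k-E_{k-1})+2\rho\|\bC\bU^k\|^2\le\frac{K}{\rho}\|\Delta G^k\|^2+\frac{\rho}{2}\|\Delta\bU^k\|^2 .
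\]
Define $\Phi_k=\cL(z^k)+\beta E_k+\frac{\mu_2}{4}\|\Delta\bA^k\|^2$. Since $\rho\|\bC\bU^k\|^2=\|\Delta\lambda^k\|^2/\rho$, the second condition in \eqref{eq:Phi} holds. Combining the last display with \eqref{eq:desc0}, where $\tau_t-\rho d_t\ge\rho$, we get for $k\ge1$
\begin{equation}\label{eq:pot}
\Phi_{k-1}-\Phi_k\ge\frac{\rho}{2}\|\Delta\bU^k\|^2+\frac{\mu_2}{4}\big(\|\Delta\bA^k\|^2+\|\Delta\bA^{k-1}\|^2\big)+\frac1\rho\|\Delta\lambda^k\|^2-\frac{K}{\rho}\|\Delta G^k\|^2 .
\end{equation}

\emph{Step 3: induction.}
Let $F^0=F(\bU^0,\bA^0)=\Phi_0$ and $R=4(F^0+2)/\mu$. Choose $\rho_0$ so that every $\rho\ge\rho_0$ satisfies
\[
\frac{\ell}{\nu\rho}\le\min\Big\{1,\frac{\mu}{4}\Big\},\qquad
\frac{K\ell(1+R)}{\rho}\le\min\Big\{1,\frac{\mu_2}{4},\frac{\rho}{4}\Big\}.
\]
Equation \eqref{eq:G} gives
\begin{equation}\label{eq:lb}
\nu\|\lambda^k\|^2\le2\|G^k\|^2+2\kappa\rho\|\Delta\bU^k\|_M^2 .
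\end{equation}
Completing the square shows that $\cL\ge F-\|\lambda\|^2/(2\rho)$. With \eqref{eq:lb}, $\beta\ge\kappa/\nu$ and \eqref{eq:l1}, this gives
\[
\Phi_k\ge\frac{\mu}{2}\|\bU^k\|^2-\frac{\|G^k\|^2}{\nu\rho}\ge\frac{\mu}{4}\|\bU^k\|^2-1 .
\]
Thus $\Phi_k\le F^0+1$ implies $\|\bU^k\|^2\le R$.

The first primal updates do not increase $\cL(\cdot,\cdot,0)$, by Appendix~A. Hence $\|\bU^1\|^2\le2F^0/\mu\le R$, and \eqref{eq:pot} and \eqref{eq:l1} give $\Phi_1\le F^0+1$. Now let $k\ge2$ and suppose that $\Phi_{k-1}\le F^0+1$. Then $\|\bU^{k-1}\|^2\le R$, so \eqref{eq:pot} and \eqref{eq:l2} give
\[
\Phi_{k-1}-\Phi_k\ge\frac{\rho}{4}\|\Delta\bU^k\|^2+\frac{\mu_2}{4}\|\Delta\bA^k\|^2+\frac1\rho\|\Delta\lambda^k\|^2 .
\]
In particular $\Phi_k\le F^0+1$. By induction, the first condition in \eqref{eq:Phi} holds and $\bU^k$ is bounded. The sequence $\bA^k$ is bounded by Step~1, and $\lambda^k$ is bounded by \eqref{eq:lb} and \eqref{eq:l1}. \hfill$\square$

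\begin{thebibliography}{99}

\bibitem{Ye} Y.~Ye, M.~Xiao, and M.~Skoglund, ``Decentralized multi-task learning based on extreme learning machines,'' arXiv:1904.11366, 2019.

\bibitem{Huang} G.-B. Huang, Q.-Y. Zhu, and C.-K. Siew, ``Extreme learning machine: Theory and applications,'' \emph{Neurocomputing}, vol.~70, pp. 489--501, 2006.

\bibitem{Deng} W.~Deng, M.-J. Lai, Z.~Peng, and W.~Yin, ``Parallel multi-block ADMM with $o(1/k)$ convergence,'' \emph{J. Sci. Comput.}, vol.~71, pp. 712--736, 2017.

\bibitem{Wang} Y.~Wang, W.~Yin, and J.~Zeng, ``Global convergence of ADMM in nonconvex nonsmooth optimization,'' \emph{J. Sci. Comput.}, vol.~78, pp. 29--63, 2019.

\bibitem{HLR} M.~Hong, Z.-Q. Luo, and M.~Razaviyayn, ``Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems,'' \emph{SIAM J. Optim.}, vol.~26, no.~1, pp. 337--364, 2016.

\bibitem{Loj} S.~\L ojasiewicz, \emph{Ensembles semi-analytiques}. Bures-sur-Yvette: IHES, 1965.

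\bibitem{AMA} P.-A. Absil, R.~Mahony, and B.~Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' \emph{SIAM J. Optim.}, vol.~16, no.~2, pp. 531--547, 2005.

\bibitem{ABS} H.~Attouch, J.~Bolte, and B.~F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods,'' \emph{Math. Program.}, vol.~137, pp. 91--129, 2013.

\bibitem{Bot} R.~I. Bo\c{t} and D.-K. Nguyen, ``The proximal alternating direction method of multipliers in the nonconvex setting: Convergence analysis and rates,'' arXiv:1801.01994, 2018.

\bibitem{Yashtini} M.~Yashtini, ``Multi-block nonconvex nonsmooth proximal ADMM: Convergence and rates under Kurdyka-\L ojasiewicz property,'' arXiv:2009.04014, 2020.

\bibitem{Hong} M.~Hong, ``Decomposing linearly constrained nonconvex problems by a proximal primal dual approach: Algorithms, convergence, and applications,'' arXiv:1604.00543, 2016.

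\bibitem{Sun} K.~Sun and X.~A. Sun, ``Dual descent ALM and ADMM,'' arXiv:2109.13214, 2021.

\end{thebibliography}

\end{document}
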